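\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\varepsilon^{\sharp}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathsf{Reg}(T)}
\newcommand{\bs}{\mathsf{bs}}
\newcommand{\Alg}{\mathsf{Alg}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adapting to Local Misspecification in Contextual Bandits}
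\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions from contextual bandits to online regression can tolerate a model that is wrong by an unknown amount. For $d$-dimensional actions and an oracle with square loss regret $R$, \citet{FGMZ} obtain expected regret $\cO(\sqrt{dTR\log T}+\eps\sqrt d\,T)$ against an oblivious adversary. This bound treats every action as if it were as badly modeled as the worst one, and as if every error could change the decision. Must a reduction pay this much? We give an efficient reduction with regret $\cO(\sqrt{dTR}+\loc T)$, where $\loc$ is a new, local measure of misspecification that need not be known. The guarantee holds against adaptive adversaries and has a high-probability form. One always has $\loc=\cO(\eps\sqrt d)$, and the difference can be polynomial. For errors of size at most $\eps$, we have $\loc\le\eps\sqrt s$ if they affect $s$ actions per round, and $\loc=\cO(d\eps^2/\gamma)$ if the best action has gap $\gamma$. We also prove that, once $R$ exceeds a suitable multiple of $\log T$, no black-box reduction with polynomially many oracle calls can improve the leading term or either of these two rates by more than a constant factor.
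\end{abstract}

\section{Introduction}

A convenient way to build a contextual bandit algorithm is to fit a model of the losses by regression and to randomize around the action that the model prefers. \citet{FR20} showed that this is optimal when the model class contains the truth. \citet{FGMZ} extended the approach to infinite action sets in $\R^d$ and to classes with an unknown misspecification level $\eps_T$. Their main theorem turns an online regression oracle with regret $R$ into an algorithm with
\begin{equation}\label{eq:old}
\E[\Reg]=\cO\big(\sqrt{dTR\log T}+\eps_T\sqrt d\,T\big)
\end{equation}
against an oblivious adversary. To our knowledge, this is still the best rate for general classes and adversarial contexts.

Each term in \eqref{eq:old} raises a question. The first exceeds the well-specified rate by $\sqrt{\log T}$, which is the cost of aggregating guesses for $\eps_T$. Is this cost real? The second multiplies the largest error over actions by $\sqrt d$. Suppose there are $d$ arms, and in each context the model is off by $d^{-1/2}$ on one unknown arm. Then \eqref{eq:old} is vacuous, although the model's own policy has regret at most $T/\sqrt d$. When is the amplification by $\sqrt d$ necessary?

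\paragraph{Our results.}
We answer both questions. Theorem~\ref{thm:main} gives a reduction with one oracle query per round and regret $\cO(\sqrt{dTR}+\loc T)$. It improves on \eqref{eq:old} in three ways.
\begin{itemize}
\item The quantity $\eps_T\sqrt d$ is replaced by $\loc$, which is never larger by more than $\sqrt2$. It adds squared errors over a basis of actions, ignores errors common to all actions, and ignores rounds in which the errors are small relative to the gaps. In the example above, the price of misspecification falls from $T$ to $T/\sqrt d$.
\item The factor $\sqrt{\log T}$ disappears, so adaptation costs only a constant factor.
\item The adversary may be adaptive, and for bounded models the bound holds with high probability.
\end{itemize}
Theorem~\ref{thm:lower} gives matching lower bounds for reductions that may query the oracle on arbitrary data. In particular, if only $\eps_T$ is specified, then removing the logarithm is the most that such a reduction can do in general.

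The main algorithmic idea is to discard most observations of the greedy action. No point of our exploration design is used for training with probability above $1/(2d+2)$, so no single badly modeled action can dominate the regression.

\subsection{Related Work}

The closest work is that of \citet{FGMZ}, whose setting and oracle we adopt. For $K$ arms, i.i.d.\ contexts and an offline oracle, \citet{KHA21} adapt to misspecification by testing cumulative rewards. They avoid the aggregation logarithm, but their price of misspecification is still $\eps\sqrt K\,T$. They also prove a lower bound for policies that depend on the context through a model in the class. Our lower bound places no restriction on the form of the policy. \citet{QZ26} treat misspecification in a general framework for offline oracles and stochastic contexts. \citet{WDZ22} obtain high-probability bounds against adaptive adversaries by model selection. Their bounds have additional logarithmic factors and measure each round by its largest error.

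For linear classes, \citet{LSW20} show that $\sqrt d$ amplification is unavoidable in the worst case, up to logarithms. Algorithms that use the linear structure directly give other refinements \citep{T21,ZHFG23,LTWW24}, such as constant regret under a large gap. These do not apply to a general regression oracle and are not comparable to ours.

Several of our tools are borrowed. Inverse gap weighting on a design for gap-rescaled actions is due to \citet{FKQR21} and \citet{ZFLM22}. Our design is a volumetric spanner \citep{HKM14}, found by the local search analyzed by \citet{MSTX19} and \citet{BMV23}. Training on differences of actions to cancel a common offset is a form of action centering \citep{KWS18,CKA23}. Running more robust learners with geometrically smaller probabilities goes back to \citet{LMP18}, and \citet{WDZ22} combine this with elimination tests. Our contributions are the local measure, the capped training weights and the analysis that attain it, a test that loses no logarithm, and the lower bound.

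\section{Problem Setting}

In each round $t=1,\dots,T$, an adversary who sees the past chooses a context $x_t\in\cX$, a nonempty compact subset $\cA_t$ of the unit ball of $\R^d$, and a mean loss function $\mu_t:\cA_t\to[-1,1]$. The learner sees $(x_t,\cA_t)$, plays $a_t\in\cA_t$, and observes $\ell_t\in[-1,1]$. Given the past, the adversary's choices and the learner's random draws in round $t$, the loss has mean $\mu_t(a_t)$. We write
\[
\Delta_t(a)=\mu_t(a)-\inf_{b\in\cA_t}\mu_t(b),\qquad \Reg=\sum_{t=1}^T\Delta_t(a_t),
\]
and assume $T\ge2$. The model is a class $\cF$ of functions $f:\cX\to\R^d$, where $f$ predicts the loss $\ip{a,f(x)}$. We call $f$ \emph{bounded} if, almost surely, $|\ip{a,f(x_t)}|\le1$ for all $t$ and $a\in\cA_t$. \citet{FGMZ} study the case in which $\mu_t=\mu(\cdot,x_t)$ and the sequence $(x_t,\cA_t)$ is fixed in advance.

\subsection{Misspecification}

Let $e_t^f(a)=\mu_t(a)-\ip{a,f(x_t)}$ be the error of $f$. The quantity in \eqref{eq:old} is $\eps_T=\inf_{f\in\cF}\eps_T(f)$, where
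\[
\eps_T(f)^2=\frac1T\sum_{t=1}^T\sup_{a\in\cA_t}e_t^f(a)^2 .
\]
In place of the supremum we use the \emph{basis sum} of a function $\phi\ge0$ on a set $\cA$,
\[
\bs_\cA[\phi]=\sup\Big\{\sum_{a\in A}\phi(a)\;:\;A\subseteq\cA\text{ is affinely independent}\Big\}.
\]
It lies between $\sup\phi$ and $(d+1)\sup\phi$. For $K$ arms, that is $\cA=\{\mathbf e_1,\dots,\mathbf e_K\}$, it is the sum over arms.

\begin{definition}[Local misspecification]\label{def:loc}
Fix $f\in\cF$ and let $E_t^2=\min_{\zeta\in\R}\bs_{\cA_t}[(e_t^f-\zeta)^2]$. For $r>0$, round $t$ is \emph{$r$-benign} if some offset $\zeta\in\R$ satisfies
\[
\bs_{\cA_t}\bigg[\frac{(e_t^f-\zeta)^2}{r+\Delta_t}\bigg]\le r .
\]
Let $S(r)$ be the sum of $E_t^2$ over the rounds that are not $r$-benign. Then
\[
\loc(f)=\inf\{r>0:S(r)\le r^2T\}.
\]
\end{definition}

A round that is $r$-benign stays benign when $r$ grows, so $S$ is non-increasing. It follows that
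\begin{equation}\label{eq:S}
S(r)\le\loc(f)^2\,T\qquad\text{for all }r>\loc(f).
\end{equation}

\begin{proposition}\label{prop:loc}
For every $f$,
\[
\loc(f)\le\Big(\frac1T\sum_{t=1}^TE_t^2\Big)^{1/2}\le\sqrt{d+1}\;\eps_T(f).
\]
If moreover $|e_t^f|\le\eps$ for all $t$, then the following hold.
\begin{enumerate}
\item[(a)] If each set $\{a:e_t^f(a)\ne0\}$ contains at most $s$ affinely independent points, then $\loc(f)\le\eps\sqrt s$.
\item[(b)] Suppose all actions but one in round $t$ have $\Delta_t(a)\ge\gamma_t$. If $\gamma_t\ge\gamma>0$ for all $t$, then $\loc(f)\le4(d+1)\eps^2/\gamma$.
\item[(c)] If instead $|\{t:\gamma_t<u\}|\le c_0u^\alpha T$ for all $u>0$, then $\loc(f)\le c_0^{\frac1{2+\alpha}}\big(4(d+1)\eps^2\big)^{\frac{1+\alpha}{2+\alpha}}$.
\end{enumerate}
\end{proposition}

The exponent in (c) is the one familiar from plug-in classification under a margin condition \citep{AT07}.

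\subsection{Regression Oracles}

An \emph{example} is a triple $(x,z,y)$ with $x\in\cX$, $z$ in the unit ball of $\R^d$, and $y\in[-1,1]$. An online regression oracle maps a finite history of examples and a context to a prediction in $\R^d$.

\begin{assumption}\label{ass}
There is a known $R=\mathsf{Reg}_{\mathrm{Sq}}(T)\ge1$ such that, for every sequence of $n\le T$ examples,
\[
\sum_{i=1}^n(\ip{z_i,\hat\theta_i}-y_i)^2-\inf_{f\in\cF}\sum_{i=1}^n(\ip{z_i,f(x_i)}-y_i)^2\le R,
\]
where $\hat\theta_i$ is the prediction for $x_i$ given the first $i-1$ examples.
\end{assumption}

This is Assumption~1 of \citet{FGMZ}. They phrase their theorem in terms of a randomized weighted oracle, which they construct from this one. We need no weights.

\paragraph{Additional notation.}
We write $\E_t$ for expectation given the first $t-1$ rounds and $(x_t,\cA_t,\mu_t)$. The notation $\cO(\cdot)$ hides only universal constants, which we have not tried to optimize.

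\section{Adapting to Local Misspecification: An Optimal Reduction}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and set $\Lambda=R+\log(14/\delta)$. For every adaptive adversary and every $f\in\cF$, Algorithm~\ref{alg:master} satisfies
\[
\E[\Reg]=\cO\big(\sqrt{dT\Lambda}+\E[\loc(f)]\,T\big).
\]
If $f$ is bounded, then with probability at least $1-\delta$,
\[
\Reg=\cO\big(\sqrt{dT\Lambda}+\loc(f)\,T\big).
\]
Each round uses one oracle query, at most one oracle update and, for finite $\cA_t$, a further $|\cA_t|\cdot\mathrm{poly}(d)+\cO(\log T)$ arithmetic operations.
\end{theorem}

The algorithm does not depend on $f$. Against an oblivious adversary we may therefore take the infimum over $f$. With $\delta=1/2$, Proposition~\ref{prop:loc} then gives a direct strengthening of \eqref{eq:old}.

\begin{corollary}
Against an oblivious adversary, with $\loc=\inf_{f\in\cF}\loc(f)$,
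\[
\E[\Reg]=\cO\big(\sqrt{dTR}+\loc T\big)=\cO\big(\sqrt{dTR}+\eps_T\sqrt d\,T\big).
\]
For the linear class $\{x\mapsto\theta:\|\theta\|\le1\}$, the online Newton step \citep{HAK07} has $R=\cO(d\log T)$, and the bound is $\cO(d\sqrt{T\log T}+\loc T)$.
\end{corollary}

The proof has three parts. Section~\ref{sec:design} constructs an exploration design. Section~\ref{sec:base} uses it to define a base algorithm for a given accuracy. Section~\ref{sec:master} combines base algorithms across accuracies. We assemble these in Section~\ref{sec:together} and turn to lower bounds in Section~\ref{sec:lower}. The remaining proofs are in the appendices.

\subsection{Exploration Designs That Spread Their Weight}\label{sec:design}

An exploration design should control the prediction error at every action. We also ask that it not collect much more misspecification than a single basis contains.

\begin{lemma}\label{lem:design}
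Let $\cA\subset\R^d$ be compact and let $w:\cA\to(0,\infty)$ be continuous. There is a list $b_1,\dots,b_n\in\cA$, with repetitions allowed and $n\le D:=2(d+1)$, such that
\begin{enumerate}
\item[(i)] $h(a)^2/w(a)\le\frac54\sum_{i}h(b_i)^2/w(b_i)$ for every affine function $h$ and every $a\in\cA$;
\item[(ii)] $\sum_i\phi(b_i)\le4\,\bs_\cA[\phi]$ for every function $\phi\ge0$ on $\cA$.
\end{enumerate}
For finite $\cA$, the list can be found with $|\cA|\cdot\mathrm{poly}(d)$ operations.
\end{lemma}

\subsection{The Base Algorithm: Capping the Training Weights}\label{sec:base}

\begin{algo}[One base step]\label{alg:base}
The input is a context $x$, an action set $\cA$, an oracle prediction $\hat\theta$ and an accuracy $\rho\in(0,1]$.
\begin{enumerate}
\item Choose a greedy action $\hat a\in\argmin_{a\in\cA}\ip{a,\hat\theta}$ by a fixed rule. Set $w(a)=\rho+\min\{\ip{a-\hat a,\hat\theta},2\}$.
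\item Compute $b_1,\dots,b_n$ from Lemma~\ref{lem:design}. Set $c_i=\rho/(Dw(b_i))\le1/D$ and $c=\sum_ic_i\le1$.
\item With probability $1-c$, play $\hat a$ and do not update the oracle.
\item Otherwise, draw $i$ and $j$ independently from $(c_1/c,\dots,c_n/c)$. Play $b_i$, observe $\ell$, and update the oracle with $\big(x,\tfrac12(b_i-b_j),\ell\big)$.
\end{enumerate}
\end{algo}

Let $p$ be the law of the action played. The next lemma bounds its regret by an approximation term $P$ and an estimation term $Q$. The second part says that in a benign round the estimation term absorbs the approximation term. This is not immediate, because $w$ is built from predicted gaps while benign rounds are defined by true gaps.

\begin{lemma}\label{lem:step}
Let $\mu:\cA\to[-1,1]$ and $\Delta=\mu-\inf\mu$. Fix $\theta\in\R^d$ and $\zeta\in\R$, let $e(a)=\mu(a)-\ip{a,\theta}-\zeta$, and define
\[
P=\bs_\cA[e^2/w],\qquad Q=\min_{j\le n}\sum_{i=1}^n\frac{\min\{\ip{b_i-b_j,\hat\theta-\theta}^2,1\}}{w(b_i)} .
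\]
\begin{enumerate}
\item[(i)] Both $\Delta(\hat a)$ and $\E_{a\sim p}[\Delta(a)]$ are at most $8\rho+2P+6Q$.
\item[(ii)] If $\bs_\cA[e^2/(r+\Delta)]\le r$ for $r=2^{-12}\rho$, then $P\le(\rho+Q)/512$ and $|e|\le1$.
\end{enumerate}
\end{lemma}

\subsection{The Master Algorithm: Aggregation Without a Logarithm}\label{sec:master}

For integers $m\ge0$, define
\[
\rho_m=2^m\sqrt{D\Lambda/T},\qquad\beta_m=3^{-m},\qquad\Lambda_m=\beta_m\rho_m^2T/D=(4/3)^m\Lambda .
\]
If $\rho_1>1$, Theorem~\ref{thm:main} holds for any algorithm, since $\Reg\le2T$. Otherwise let $M\ge1$ be the largest $m$ with $\rho_m\le1$. Each \emph{level} $m\in\{1,\dots,M\}$ has its own copy of the oracle.

\begin{algo}[Master]\label{alg:master}
Start with leader $L_1=1$ and statistics $Z_{0,m}=0$. In round $t$:
\begin{enumerate}
\item Draw $m_t$, equal to $m\in\{1,\dots,M\}$ with probability $\beta_m$ and to $0$ otherwise.
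\item If $m_t\ge L_t$, run Algorithm~\ref{alg:base} with the oracle of level $m_t$ and accuracy $\rho_{m_t}$. Otherwise, play the greedy action of level $L_t$ and update no oracle.
\item For each $m\ge L_t$, set $Z_{t,m}=Z_{t-1,m}+\big(1-\mathbb I\{m_t=m\}/\beta_m\big)\ell_t$.
\item Let $L_{t+1}$ be the largest $m\ge L_t$ with $Z_{t,m}>2^{15}\rho_mT$, or $L_t$ if there is none.
\end{enumerate}
\end{algo}

The ratio $3$ in $\beta_m$ lies between $2$ and $4$. This makes both the exploration costs $\beta_m\rho_mT$ and the failure probabilities $e^{-\Lambda_m}$ summable over $m$. The statistic $Z_{t,m}$ compares level $m$ with the \emph{total} loss of the master and is never reset. Hence we do not pay separately for each change of leader.

Call level $m$ \emph{active} in round $t$ if $m\ge L_t$. Its active rounds form an initial segment. In such a round, let $\hat a_{t,m}$ and $p_{t,m}$ be the greedy action and the action law that Algorithm~\ref{alg:base} would use at level $m$, whether or not that level is drawn. Write
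\[
v_{t,m}=\E_{a\sim p_{t,m}}[\Delta_t(a)],\qquad v_t=\E_t[\Delta_t(a_t)],\qquad V_t=\sum_{s\le t}v_s .
\]
We say that level $m$ is \emph{accurate} if
\begin{align}
\sum_{t:\,L_t\le m}\max\{\Delta_t(\hat a_{t,m}),v_{t,m}\}&\le2^{13}\rho_mT,\label{eq:A}\\
\Big|Z_{t,m}-\sum_{s\le t}(v_s-v_{s,m})\Big|&\le\rho_mT\qquad\text{whenever }L_t\le m.\label{eq:B}
\end{align}

\begin{theorem}\label{thm:level}
Fix $f\in\cF$ and a level $m$. There is an event $\cG_m$ such that level $m$ is accurate on $\cG_m\cap\{\loc(f)<2^{-12}\rho_m\}$, and
\[
\Pr(\cG_m^c)\le4e^{-\Lambda_m}+\E\big[\min\{\loc(f),\rho_m\}^2\big]/\rho_m^2 .
\]
If $f$ is bounded, then also $\Pr(\cG_m^c)\le5e^{-\Lambda_m}$.
\end{theorem}

The analysis of the master is deterministic and requires nothing of the lower levels.

\begin{lemma}\label{lem:master}
If levels $m,m+1,\dots,M$ are accurate, where $1\le m\le M$, then $V_T\le2^{16}\rho_mT$.
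\end{lemma}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\loc=\loc(f)$. Let $J$ be the largest level for which $\cG_J$ fails, with $J=0$ if there is none. Let $m$ be the smallest integer with $m>J$ and $2^{-12}\rho_m>\loc$. Then $\rho_m\le\max\{2\rho_J,2^{13}\loc\}$. If $m\le M$, Theorem~\ref{thm:level} and Lemma~\ref{lem:master} give $V_T\le2^{16}\rho_mT$. If $m>M$, the same bound holds because $\rho_m>1$ and $V_T\le2T$. Hence
\begin{equation}\label{eq:V}
V_T\le2^{17}\rho_JT+2^{29}\loc T .
\end{equation}
By Theorem~\ref{thm:level} and $\Lambda\ge1$,
\[
\E[\rho_J]\le\rho_0\Big(1+4\sum_{k\ge1}2^ke^{-(4/3)^k}\Big)+\E\sum_{k\ge1}\frac{\min\{\loc,\rho_k\}^2}{\rho_k}\le\cO(\rho_0)+4\,\E[\loc].
\]
In the last step, the terms with $\rho_k\le\loc$ and those with $\rho_k>\loc$ form two geometric series, each with sum at most $2\loc$. Since $\E[\Reg]=\E[V_T]$ and $\rho_0T=\sqrt{DT\Lambda}$, the first claim follows.

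Now let $f$ be bounded. Since $\Lambda_k\ge\Lambda+k/3$,
\[
\Pr(J\ge1)\le5e^{-\Lambda}\sum_{k\ge1}e^{-k/3}\le13e^{-\Lambda}.
\]
By the Chernoff bound \eqref{eq:chernoff} below, $\Reg\le2V_T+2\Lambda$ with probability at least $1-e^{-\Lambda}$. Together with $\Reg\le2T$, this gives $\Reg\le2V_T+2\sqrt{T\Lambda}$. The second claim follows from \eqref{eq:V} and $14e^{-\Lambda}\le\delta$.

Each round queries only the oracle of level $\max\{m_t,L_t\}$, computes at most one design, and updates at most $M=\cO(\log T)$ statistics.
\end{proof}

\subsection{Optimality Among Black-Box Reductions}\label{sec:lower}

An \emph{$N$-call reduction} is a randomized learner that knows $d$, $T$ and $R$, and has access to $\cF$ only through the oracle. It makes at most $N$ calls, each consisting of a context and a history of at most $N$ examples. The histories are arbitrary, so the learner may invent labels, rescale actions, repeat contexts and rewind the oracle. Its computation is unrestricted. Algorithm~\ref{alg:master} is a $T$-call reduction.

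\begin{theorem}\label{thm:lower}
For every $N$-call reduction and in each case below, there are a class, an oracle satisfying Assumption~\ref{ass}, and an oblivious instance with the stated properties.
\begin{enumerate}
\item[(a)] Let $R\ge8+32\log(N^2T)$. The instance is well specified, and
\[
\E[\Reg]\ge\tfrac18\min\{T,\sqrt{dTR}\}-2 .
\]
\item[(b)] Let $1\le s\le d$, $0<\eps\sqrt s\le\gamma\le1/15$ and $R\ge8000\,s(\gamma/\eps)^2\log(N^2T)$. In every round, the best action has gap at least $\gamma$, and the errors are at most $\eps$ and affect at most $s$ actions. Moreover $\loc\le s\eps^2/\gamma$, and
\[
\E[\Reg]\ge\frac{s\eps^2}{74\gamma}\,T-2 .
\]
\end{enumerate}
\end{theorem}

For fixed $s,\eps,\gamma$ and $N=\mathrm{poly}(T)$, these conditions allow $R$ to be of order $\log T$. Part (a) matches the leading term of Theorem~\ref{thm:main}. Part (b) with $\gamma=\eps\sqrt s$ matches Proposition~\ref{prop:loc}(a), and with $s=d$ it matches Proposition~\ref{prop:loc}(b). The theorem is a statement about reductions. A learner that can inspect $\cF$ may do better.

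\section{Discussion}

A regression oracle suffices to adapt to unknown misspecification at the well-specified rate, and the amplification by $\sqrt d$ arises only when errors are spread over many directions and gaps are small. Two questions remain.
\begin{itemize}
\item Our design step maximizes a quadratic function over $\cA_t$. Can the same rates be reached using only linear optimization over the action set?
\item Theorem~\ref{thm:lower} needs $R$ to grow with the logarithm of the number of calls. How does the price of misspecification fall as more calls are allowed?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Audibert and Tsybakov(2007)]{AT07} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 2007.
\bibitem[Bhaskara et~al.(2023)]{BMV23} A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
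\bibitem[Carranza et~al.(2023)]{CKA23} A. G. Carranza, S. K. Krishnamurthy, and S. Athey. Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. \emph{AISTATS}, 2023.
\bibitem[Foster and Rakhlin(2020)]{FR20} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et~al.(2020)]{FGMZ} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020. arXiv:2107.05745.
\bibitem[Foster et~al.(2021)]{FKQR21} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Hazan et~al.(2007)]{HAK07} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Hazan et~al.(2014)]{HKM14} E. Hazan, Z. Karnin, and R. Meka. Volumetric spanners: An efficient exploration basis for learning. \emph{COLT}, 2014.
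\bibitem[Krishnamurthy et~al.(2018)]{KWS18} A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. \emph{ICML}, 2018.
\bibitem[Krishnamurthy et~al.(2021)]{KHA21} S. K. Krishnamurthy, V. Hadad, and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. \emph{ICML}, 2021.
\bibitem[Lattimore et~al.(2020)]{LSW20} T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Liu et~al.(2024)]{LTWW24} H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. \emph{NeurIPS}, 2024.
\bibitem[Lykouris et~al.(2018)]{LMP18} T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.
\bibitem[Madan et~al.(2019)]{MSTX19} V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
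\bibitem[Qin and Zhang(2026)]{QZ26} H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem[Takemura et~al.(2021)]{T21} K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. \emph{AISTATS}, 2021.
\bibitem[Wei et~al.(2022)]{WDZ22} C.-Y. Wei, C. Dann, and J. Zimmert. A model selection approach for corruption robust reinforcement learning. \emph{ALT}, 2022.
\bibitem[Zhang et~al.(2023)]{ZHFG23} W. Zhang, J. He, Z. Fan, and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. \emph{ICML}, 2023.
\bibitem[Zhu et~al.(2022)]{ZFLM22} Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. \emph{ICML}, 2022.
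\end{thebibliography}

\appendix

\section{Proofs from Section 2}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
The first inequality holds because $S(r)\le\sum_tE_t^2$ for all $r$. Taking $\zeta=0$ gives $E_t^2\le(d+1)\sup_ae_t^f(a)^2$, which proves the second. In case (a), the same choice gives $E_t^2\le s\eps^2$.

For (b) and (c), put $\xi=4(d+1)\eps^2$, so that $E_t^2\le\xi$. Let $\zeta$ be the error at the exceptional action of round $t$. Then $(e_t^f-\zeta)^2$ vanishes at that action and is at most $4\eps^2$ elsewhere. So round $t$ is $r$-benign whenever $\gamma_t\ge\xi/r$. In case (b), this gives $S(r)=0$ for $r>\xi/\gamma$. In case (c), it gives $S(r)\le c_0\xi(\xi/r)^\alpha T$, which is at most $r^2T$ once $r^{2+\alpha}\ge c_0\xi^{1+\alpha}$.
\end{proof}

\section{Proofs from Section 3}

\subsection{Proofs from Section \ref{sec:design}}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
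Lift each action to $v(a)=(a,1)/\sqrt{w(a)}$, and work in the span of these vectors. Let $q\le d+1$ be its dimension and let $n=2q$. For a list $b_1,\dots,b_n$ whose lifts span this space, define
\[
H=\sum_iv(b_i)v(b_i)^\top,\qquad\tau(a)=v(a)^\top H^{-1}v(a),\qquad\tau_-=\min_i\tau(b_i),\qquad\tau_+=\max_{a\in\cA}\tau(a).
\]
Since $\sum_i\tau(b_i)=q$, we have $\tau_-\le\frac12\le\tau_+$. Replacing $b_i$ by $a$ multiplies $\det H$ by
\[
(1-\tau(b_i))(1+\tau(a))+\big(v(b_i)^\top H^{-1}v(a)\big)^2 .
\]
While $(1-\tau_-)(1+\tau_+)>9/8$, replace an entry attaining $\tau_-$ by an action attaining $\tau_+$. Each replacement multiplies $\det H$ by more than $9/8$.

\emph{Termination.} To initialize, choose $q$ lifted vectors in turn, each as far as possible from the span of its predecessors, and list each twice. Let $u_1,\dots,u_q$ be their Gram--Schmidt basis and $\delta_1,\dots,\delta_q$ the successive distances. In the coordinates $\ip{\cdot,u_k}/\delta_k$, every lifted action has entries in $[-1,1]$, and the chosen vectors form a triangular matrix with unit diagonal. In these coordinates $\det H$ starts at $2^q$, and by Hadamard's inequality it never exceeds $(2q)^q$. So there are $\cO(q\log q)$ replacements, each costing $\cO(|\cA|d^2+d^3)$ operations.

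At termination $(1-\tau_-)(1+\tau_+)\le9/8$. Combined with $\tau_-\le\frac12\le\tau_+$, this gives $\tau_+\le5/4$ and $\tau_-\ge1/4$.

\emph{Property (i).} For affine $h$, there is $y$ in the span with $h(a)/\sqrt{w(a)}=\ip{v(a),y}$ on $\cA$. By Cauchy--Schwarz, $\ip{v(a),y}^2\le\tau_+\,y^\top Hy$, which is the claim.

\emph{Property (ii).} Draw a $q$-element set $I\subseteq\{1,\dots,n\}$ with probability $\det\big((v(b_i))_{i\in I}\big)^2/\det H$. By the Cauchy--Binet formula these probabilities sum to one, and
\[
\Pr(i\in I)=1-\frac{\det\big(H-v(b_i)v(b_i)^\top\big)}{\det H}=\tau(b_i)\ge\frac14 .
\]
Almost surely, the actions $(b_i)_{i\in I}$ are distinct and affinely independent. Hence
\[
\tfrac14\sum_i\phi(b_i)\le\E\sum_{i\in I}\phi(b_i)\le\bs_\cA[\phi].\qedhere
\]
\end{proof}

\subsection{Proofs from Section \ref{sec:base}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We first show that
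\begin{equation}\label{eq:gap}
\Delta(a)\le4w(a)+2P+6Q\qquad\text{for all }a\in\cA .
\end{equation}
Let $j$ attain the minimum in $Q$, and let $h(a)=\ip{a-b_j,\hat\theta-\theta}$. If $|h(b_i)|>1$ for some $i$, then $Q\ge1/w(b_i)\ge1/3$, and \eqref{eq:gap} follows from $\Delta\le2$.

Otherwise the truncation in $Q$ has no effect, and Lemma~\ref{lem:design}(i) gives $h(a)^2\le\frac54w(a)Q$. Singletons are affinely independent, so $e(a)^2\le w(a)P$. Thus $u=e-h$ satisfies $u(a)^2\le w(a)U$ with $U=2P+\frac52Q$, and therefore $|u(a)|\le w(a)+U/4$. Since $w(\hat a)=\rho$, we have
\[
\mu(a)-\mu(\hat a)=\ip{a-\hat a,\hat\theta}+u(a)-u(\hat a),\qquad|u(a)-u(\hat a)|\le w(a)+\rho+U/2 .
\]
As $\ip{a-\hat a,\hat\theta}\ge w(a)-\rho$, this gives $\mu(\hat a)-\mu(a)\le2\rho+U/2$ for all $a$. That is, $\Delta(\hat a)\le2\rho+U/2$.

In the other direction, $\mu(a)-\mu(\hat a)\le2w(a)+U/2$. If $\ip{a-\hat a,\hat\theta}\le2$, this follows from the display, because the inner product equals $w(a)-\rho$. If not, it holds because $w(a)>2$. Adding the two bounds gives $\Delta(a)\le4w(a)+U$, which proves \eqref{eq:gap}.

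Part (i) follows from \eqref{eq:gap}, since $w(\hat a)=\rho$ and $\E_{a\sim p}[w(a)]=(1-c)\rho+n\rho/D\le2\rho$.

For (ii), use \eqref{eq:gap} and $r\le\rho\le w(a)$ to get
\[
\frac{r+\Delta(a)}{w(a)}\le\frac{5\rho+2P+6Q}{\rho}.
\]
Multiply by $e(a)^2/(r+\Delta(a))$ and take basis sums. This gives $P\le2^{-12}(5\rho+2P+6Q)$. The function $e$ is bounded, so $P$ is finite, and rearranging gives $P\le6(\rho+Q)/4094\le(\rho+Q)/512$. Finally, $e(a)^2\le r(r+2)\le1$.
\end{proof}

\subsection{Proofs from Section \ref{sec:master}}

We use a standard martingale Chernoff bound. If $W_t\in[0,b]$ is determined by the end of round $t$, then for $y>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_tW_t>2\sum_t\E_t[W_t]+by\Big)\le e^{-y}.
\end{equation}
Indeed, $e^u\le1+2u$ on $[0,1]$, so $\exp\big(\sum_t(W_t-2\E_t[W_t])/b\big)$ has mean at most one.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
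Write $\rho=\rho_m$, $\beta=\beta_m$, $\loc=\loc(f)$, $r=2^{-12}\rho$ and $\kappa=\beta\rho/D$. Note that $\kappa\rho T=\Lambda_m\ge R$. Unless indicated otherwise, sums run over the rounds in which level $m$ is active.

If round $t$ is $r$-benign, let $\zeta_t$ be an offset that witnesses this. Otherwise let $\zeta_t$ attain the minimum in $E_t^2$. Let $e_t=e_t^f-\zeta_t$. Let $P_t$ and $Q_t$ be the quantities of Lemma~\ref{lem:step} for $\theta=f(x_t)$, the offset $\zeta_t$, and the prediction $\hat\theta_t$ of level $m$.

Let $I_1$ be the set of active $r$-benign rounds. Let $I_2$ be the set of the other active rounds $t$ for which the sum of $E_s^2$ over non-benign rounds $s\le t$ is at most $r^2T$. Membership of $t$ in these sets, like $P_t$ and $Q_t$, is determined before the learner's draws in round $t$. By \eqref{eq:S}, every active round lies in $I_1\cup I_2$ when $\loc<r$. On $I_2$ we have $P_t\le E_t^2/\rho$. So the definition of $I_2$ and \eqref{eq:S} give, on every outcome,
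\begin{equation}\label{eq:I2}
\sum_{t\in I_2}P_t\le T\min\{\loc,r\}^2/\rho .
\end{equation}

\paragraph{Step 1: The oracle's guarantee.}
Suppose that level $m$ is updated in round $t$, with indices $(i,j)$ and $z=\frac12(b_i-b_j)$. Define
\[
H=\ip{z,\hat\theta_t-f(x_t)},\qquad\bar e=\tfrac12\big(e_t(b_i)-e_t(b_j)\big),\qquad\xi=\ell_t-\tfrac12\big(\mu_t(b_i)-\mu_t(b_j)\big).
\]
The offset cancels in $\bar e$, so $\ip{z,f(x_t)}-\ell_t=-\bar e-\xi$. The oracle's excess loss over $f$ on this example is therefore
\[
H^2-2H\bar e-2H\xi\ \ge\ \big(\tfrac12H^2-2H\xi\big)-2\bar e^{\,2}.
\]
Set $Y_t=\frac12H^2-2H\xi$ and $W_t=\bar e^{\,2}$, and set both to zero if level $m$ is not updated. Since $\|z\|\le1$, Assumption~\ref{ass} applies and gives
\begin{equation}\label{eq:oracle}
\sum_tY_t\le R+2\sum_tW_t .
\end{equation}

\paragraph{Step 2: The noise.}
Condition on an update and on the unordered pair $\{i,j\}$. If $i=j$, then $H=Y_t=0$. Otherwise the two orders are equally likely. Encode the order by a sign $\sigma$. Then $\sigma H$ and $\frac\sigma2(\mu_t(b_i)-\mu_t(b_j))$ are fixed, and the latter is the conditional mean of $\sigma\ell_t$. So $\sigma\xi$ has mean zero and lies in an interval of length $2$. Writing $H\xi=(\sigma H)(\sigma\xi)$, Hoeffding's lemma bounds the conditional mean of $e^{-Y_t/8}$ by
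\[
e^{-H^2/16+H^2/32}=e^{-(2H)^2/128}\le1-\min\{(2H)^2,1\}/256 .
\]
An update with the ordered pair $(i,j)$ has probability $\beta c_ic_j/c$, and $\beta c_i=\kappa/w(b_i)$. We sum over $i$ and bound the average over $j$ from below by the minimum. This gives
\[
\E_t[e^{-Y_t/8}]\le1-\kappa Q_t/256\le e^{-\kappa Q_t/256}.
\]
Hence $\exp\big(\sum_t(\kappa Q_t/256-Y_t/8)\big)$ has mean at most one. By Markov's inequality and \eqref{eq:oracle}, except with probability $e^{-\Lambda_m}$,
\begin{equation}\label{eq:G1}
\kappa\sum_tQ_t\le32R+64\sum_tW_t+256\Lambda_m .
\end{equation}

\paragraph{Step 3: The misspecification seen by the oracle.}
For i.i.d.\ variables $X$ and $X'$ we have $\E(X-X')^2\le2\E X^2$. With Lemma~\ref{lem:design}(ii), this gives
\[
\E_t[W_t]\le\frac\beta2\sum_ic_i\,e_t(b_i)^2=\frac\kappa2\sum_i\frac{e_t(b_i)^2}{w(b_i)}\le2\kappa P_t .
\]
On $I_1$, Lemma~\ref{lem:step}(ii) gives $W_t\le1$ and $P_t\le(\rho+Q_t)/512$. So by \eqref{eq:chernoff}, except with probability $e^{-\Lambda_m}$,
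\begin{equation}\label{eq:G2}
\sum_{t\in I_1}W_t\le\frac1{128}\Big(\Lambda_m+\kappa\sum_tQ_t\Big)+\Lambda_m .
\end{equation}
By \eqref{eq:I2}, $\sum_{t\in I_2}\E_t[W_t]\le2\Lambda_m\min\{\loc,r\}^2/\rho^2$. By Markov's inequality, the bound
\begin{equation}\label{eq:G3}
\sum_{t\in I_2}W_t\le5\Lambda_m
\end{equation}
fails with probability at most $\E[\min\{\loc,\rho\}^2]/\rho^2$. If $f$ is bounded, then $W_t\le4$. Since $\sum_{t\in I_2}\E_t[W_t]\le\Lambda_m/2$, \eqref{eq:chernoff} then shows that \eqref{eq:G3} fails with probability at most $e^{-\Lambda_m}$.

\paragraph{Step 4: The test statistic.}
In an active round, the increment $X_t=Z_{t,m}-Z_{t-1,m}$ satisfies
\[
\E_t[X_t]=v_t-v_{t,m},\qquad|X_t|\le1/\beta,\qquad\E_t[X_t^2]\le1/\beta .
\]
Let $\lambda=\beta\rho/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E_t[e^{\pm\lambda(X_t-\E_t[X_t])}]\le e^{\lambda^2/\beta}$. Apply Ville's maximal inequality for each sign. Except with probability $2e^{-\Lambda_m}$, the left side of \eqref{eq:B} is, in all active rounds, at most
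\[
\frac{\lambda T}\beta+\frac{\Lambda_m}\lambda=\frac{\rho T}2+\frac{2\rho T}D\le\rho T,
\]
where we used $D\ge4$.

\paragraph{Step 5: Conclusion.}
Let $\cG_m$ be the event that \eqref{eq:B}, \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:G3} all hold. Steps 2--4 give the stated bounds on $\Pr(\cG_m^c)$. On $\cG_m\cap\{\loc<r\}$,
\[
\kappa\sum_tQ_t\le\big(32+\tfrac12+64+320+256\big)\Lambda_m+\frac\kappa2\sum_tQ_t ,
\]
so $\sum_tQ_t\le1345\rho T$. Lemma~\ref{lem:step}(ii) and \eqref{eq:I2} then give $\sum_tP_t\le(\frac{1346}{512}+2^{-24})\rho T\le3\rho T$. By Lemma~\ref{lem:step}(i), the left side of \eqref{eq:A} is at most $(8+6+8070)\rho T\le2^{13}\rho T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Let $C=2^{13}$, so that the threshold for level $k$ is $4C\rho_kT$. We claim that
\begin{equation}\label{eq:claim}
L_t\le m\quad\Longrightarrow\quad V_t\le(7C+2)\rho_mT .
\end{equation}
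Let $\tau$ be the last round up to $t$ with $L_\tau<m$, or $0$ if there is none. If $\tau\ge2$, then level $m$ did not exceed its threshold in round $\tau-1$, so $Z_{\tau-1,m}\le4C\rho_mT$. By \eqref{eq:A} and \eqref{eq:B}, $V_{\tau-1}\le(5C+1)\rho_mT$. One round adds at most $2\le\rho_mT$. Thus $V_\tau\le(5C+2)\rho_mT$, and this also holds if $\tau\le1$.

In each round $s$ with $\tau<s\le t$ the leader is $m$, so
\[
v_s\le\Delta_s(\hat a_{s,m})+\sum_{k=m}^M\beta_kv_{s,k}.
\]
We have $\sum_{k\ge1}\beta_k\rho_k=2\rho_0\le\rho_m$. So by \eqref{eq:A} these rounds contribute at most $2C\rho_mT$, which proves \eqref{eq:claim}.

Now suppose that $L_t\le m$, and let $k>m$. By \eqref{eq:B}, \eqref{eq:claim}, $v_{s,k}\ge0$ and $\rho_m\le\rho_k/2$,
\[
Z_{t,k}\le V_t+\rho_kT\le(3.5C+2)\rho_kT\le4C\rho_kT .
\]
Hence $L_{t+1}\le m$. By induction $L_T\le m$, and \eqref{eq:claim} gives $V_T\le8C\rho_mT$.
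\end{proof}

\begin{remark}
Assumption~\ref{ass} allows any $z$ in the unit ball. If an oracle accepts only actions that were played, one can update it with $(x,b_i,\ell)$ instead. Theorem~\ref{thm:main} then holds with $\zeta=0$ in Definition~\ref{def:loc}. To see this, replace $b_j$ by $0$ in Lemma~\ref{lem:step}, and in Step~1 take $z=b_i$, $\bar e=e_t(b_i)$, $\xi=\ell_t-\mu_t(b_i)$ and $W_t=\bar e^{\,2}/2$. Conditioning on $i$ in Step~2 gives $\kappa\sum_tQ_t\le8R+32\sum_tW_t+64\Lambda_m$, which implies \eqref{eq:G1}. The rest of the proof is unchanged.
\end{remark}

\subsection{Proofs from Section \ref{sec:lower}}

We construct an oracle that reveals nothing about $\cF$ until its regret guarantee forces it to, and show that a reduction is unlikely ever to force it.

Fix an action set $\cA$ and a distribution $\pi_0$ on a finite set of \emph{types}. Each type $\omega$ specifies a mean loss $\mu_\omega:\cA\to[-1,1]$ and a vector $\theta_\omega$ with $\|\theta_\omega\|\le B-1$. Draw $\omega_1,\dots,\omega_T$ independently from $\pi_0$. The instance has $\cX=\{1,\dots,T\}$, $x_t=t$, $\cA_t=\cA$, and losses in $\{-1,1\}$ with mean $\mu_{\omega_t}(a_t)$. The class is $\cF=\{f\}$ with $f(t)=\theta_{\omega_t}$.

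A \emph{posterior} is a distribution $\pi(\omega)\propto\pi_0(\omega)(1+\ell\mu_\omega(a))$ with $a\in\cA$ and $\ell=\pm1$. A function $G(\omega)$ is \emph{admissible} if it is a polynomial of degree at most two in $\theta_\omega$ and $\E_{\pi_0}[e^G]\le1$.

\begin{lemma}\label{lem:hide}
Suppose that $\lambda>0$ and $\chi\ge0$ satisfy $\E_\pi[e^{\lambda G}]\le e^\chi$ for every posterior $\pi$ and every admissible $G$. If
\[
R\ge B^2+\frac{2B^2}\lambda\big(\chi T+\log(N^2T)\big),
\]
then for every $N$-call reduction there are types $\omega_1,\dots,\omega_T$ and an oracle satisfying Assumption~\ref{ass} such that
\[
\E[\Reg]\ge\Gamma T-2,\qquad\text{where }\Gamma=\min_a\E_{\pi_0}[\mu_\omega(a)]-\E_{\pi_0}\big[\min_a\mu_\omega(a)\big].
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(2B^2)$. Define a predictor $\Alg_0$ that runs exponential weights separately for each context. At context $t$, it predicts the mean of $\theta_\omega$ under weights proportional to $\pi_0(\omega)\exp\big(-\eta\sum(\ip{z,\theta_\omega}-y)^2\big)$, where the sum is over earlier examples with context $t$. It does not depend on the realized types.

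For a given history, let $G_t(\omega)$ be $\eta$ times the regret of $\Alg_0$ against $\theta_\omega$ on the examples with context $t$. This is a polynomial of degree at most two in $\theta_\omega$. The function $u\mapsto e^{-\eta u^2}$ is concave on $[-B,B]$. Applying Jensen's inequality at each example and telescoping gives $\E_{\pi_0}[e^{G_t}]\le1$. So $G_t$ is admissible. The regret of $\Alg_0$ against $f$ on the whole history is $\eta^{-1}\sum_tG_t(\omega_t)$.

The oracle $\Alg_f$ answers as $\Alg_0$ if this regret is at most $R-B^2$ on every prefix of the history, and answers $f(x)$ otherwise. One example adds at most $B^2$ to the regret, and nothing is added after the switch. So $\Alg_f$ satisfies Assumption~\ref{ass}.

Run the reduction with $\Alg_0$. In this run $a_t$ is independent of $\omega_t$, so the expected regret is at least $\Gamma T$. Condition on the reduction's random seed and on all actions and losses. This fixes every history that it submits, and the types become independent, each distributed according to a posterior. For any one prefix of a submitted history, Markov's inequality gives
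\[
\Pr\Big(\sum_tG_t(\omega_t)>\eta(R-B^2)\Big)\le e^{\chi T-\lambda\eta(R-B^2)}\le\frac1{N^2T}.
\]
There are at most $N^2$ nonempty prefixes. So, when coupled with the same randomness, the runs with $\Alg_0$ and $\Alg_f$ coincide with probability at least $1-1/T$. Since $0\le\Reg\le2T$, the expected regret with $\Alg_f$ is at least $\Gamma T-2$. Some realization of the types attains this average.
\end{proof}

The next lemma shows that one can take $\chi=0$ when an observation leaves the first two moments of $\theta_\omega$ unchanged.

\begin{lemma}\label{lem:moment}
Let $\pi$ be a distribution with $0<p\le\pi(\omega)\le2\pi_0(\omega)$ for all $\omega$. If $\E_\pi[G]=\E_{\pi_0}[G]$ and $\E_{\pi_0}[e^G]\le1$, then $\E_\pi[e^{\lambda G}]\le1$ for $\lambda=p/6$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda G(\omega)<-1/2$ for some $\omega$. At this type $e^{\lambda G}\le2/3$. At every type, concavity of $u\mapsto u^\lambda$ gives $e^{\lambda G}\le1+\lambda e^G$. Hence $\E_\pi[e^{\lambda G}]\le1+2\lambda-p/3=1$.

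Now suppose that $\lambda G\ge-1/2$ everywhere. Let $\psi(u)=e^u-1-u\ge0$. For $u\ge0$, the power series gives $\psi(\lambda u)\le\lambda^2\psi(u)$. For $u<0$ we have $u^2/(2+|u|)\le\psi(u)\le u^2/2$. If also $\lambda|u|\le1/2$, then
\[
\psi(\lambda u)\le\tfrac12\lambda^2(2+|u|)\psi(u)\le\lambda\big(\lambda+\tfrac14\big)\psi(u).
\]
Since $\lambda\le1/6$, both cases give $\psi(\lambda G)\le\frac\lambda2\psi(G)$. Therefore
\[
\E_\pi[e^{\lambda G}]=1+\lambda\E_{\pi_0}[G]+\E_\pi[\psi(\lambda G)]\le1+\lambda\E_{\pi_0}[G+\psi(G)]=1+\lambda\big(\E_{\pi_0}[e^G]-1\big)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} Let $\cA=\{0,\mathbf e_1,\dots,\mathbf e_d\}$ and $\gamma^2=\min\{1,dR/(16T)\}$. A type consists of a uniform index $i$ and a uniform sign $\sigma$. Set $\theta_\omega=\sigma\gamma\mathbf e_i$ and $\mu_\omega(a)=\ip{a,\theta_\omega}$. The instance is well specified, and $\Gamma=\gamma/2$.

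A posterior has density $1+\ell\mu_\omega(a)$ with respect to $\pi_0$, and this density has second moment at most $1+\gamma^2/d$. By Cauchy--Schwarz, $\E_\pi[e^{G/2}]\le e^{\gamma^2/(2d)}$ for admissible $G$. Apply Lemma~\ref{lem:hide} with $B=2$, $\lambda=1/2$ and $\chi=\gamma^2/(2d)$. Its condition holds because $R\ge4+R/2+16\log(N^2T)$.

\emph{Part (b).} Work in the first $s$ coordinates, with $\cA=\{0,\mathbf e_1,\dots,\mathbf e_s\}$. Let
\[
\nu=\frac{s\eps^2}{36\gamma^2+s\eps^2}\in\Big[\frac{s\eps^2}{37\gamma^2},\frac1{37}\Big].
\]
Draw a uniform sign $\sigma$, and then a pair $(u,u')$ as follows.
\begin{itemize}
\item With probability $\nu$, set $u=u'=3\gamma\sigma\mathbf e_i$ for a uniform $i\le s$.
\item Otherwise, set $u=-u'=\frac\eps2\sigma h$. Here $h\in\{-1,1\}^s$ consists of the first $s$ entries of a uniform row of a Hadamard matrix whose order is the power of two in $[s,2s)$. Thus $\E[hh^\top]=I$.
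\end{itemize}
Let $\mu_\omega(a)=\ip{a,2\gamma\mathbf 1+u}$ and $\theta_\omega=2\gamma\mathbf 1+u'$.

For a type of the first kind with $\sigma=-1$, the best action is $\mathbf e_i$, with loss $-\gamma$. For all other types the best action is $0$. In each case all other actions have gap at least $\gamma$. The error is zero for types of the first kind. For the second kind, it is zero at the best action and has size $\eps$ at the other $s$ actions. So every round is $(s\eps^2/\gamma)$-benign with $\zeta=0$, and $\loc\le s\eps^2/\gamma$. Also, $\Gamma=\nu\gamma/2\ge s\eps^2/(74\gamma)$.

The choice of $\nu$ gives
\[
\E_{\pi_0}[u\,u'^\top]=\Big(\frac{9\gamma^2\nu}s-\frac{(1-\nu)\eps^2}4\Big)I=0 .
\]
By the symmetry in $\sigma$, all moments of $(u,u')$ of odd order vanish. Hence $\E_{\pi_0}[\ip{a,u}G]=0$ for every admissible $G$. A posterior has density
\[
\frac{1+\ell\mu_\omega(a)}{1+2\gamma\ell\ip{a,\mathbf 1}}=1+\frac{\ell\ip{a,u}}{1+2\gamma\ell\ip{a,\mathbf 1}}
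\]
with respect to $\pi_0$, so $\E_\pi[G]=\E_{\pi_0}[G]$. Since $|\mu_\omega|\le5\gamma\le1/3$, this density lies in $[1/2,2]$. Every type has prior mass at least
\[
\min\Big\{\frac\nu{2s},\frac{1-\nu}{4s}\Big\}=\frac{\nu}{2s}\ge\frac{\eps^2}{74\gamma^2}.
\]
So Lemma~\ref{lem:moment} applies with $p=\eps^2/(148\gamma^2)$.

Finally, $\|\theta_\omega\|\le\sqrt s/3$. Apply Lemma~\ref{lem:hide} with $B=2\sqrt s$, $\lambda=\eps^2/(888\gamma^2)$ and $\chi=0$. Its condition reads $R\ge4s+7104\,s(\gamma/\eps)^2\log(N^2T)$, which holds by hypothesis.
\end{proof}

\end{document}
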